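# A Gaussian Comparison Theorem for Programs Constrained by a Sample Covariance Matrix, with the Exact Performance of Linear Programming Portfolios in Factor Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies portfolios that minimize a convex function of $\eta$ subject to a convex constraint on $\hat\Sigma\eta$, where $\hat\Sigma$ is the sample covariance matrix of $p$ Gaussian returns with $n$ degrees of freedom. The linear programming optimal (LPO) portfolio is the leading example. We prove a finite-sample comparison theorem that holds for every convex objective, convex constraint and positive definite covariance matrix. On the event that the primal-dual solution is unique and nondegenerate, it solves a two-player game built on the true covariance matrix and perturbed by noise. Up to a negligible error, the law of the noise is bounded by a Gaussian law times a polynomial in $n$, $p$ and the conditioning of the solution.

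We then determine the exact limiting behavior of the LPO portfolio when $p/n$ is bounded and stays above one, and the tuning parameter is of order $n^{-1/2}$ and strictly inside the feasible range. We assume bounded variances, a bounded maximal Sharpe ratio and a smallest eigenvalue bounded away from zero. Neither sparsity nor a bound on the largest eigenvalue is needed, so pervasive factors are allowed. The result gives the out-of-sample Sharpe ratio, the portfolio size and the number of falsely selected assets.

**Keywords:** Investment analysis; High-dimensional portfolio selection; Linear programming; Gaussian comparison; Kac–Rice formula

## 1. Introduction

Mean-variance (MV) portfolios are computed from estimated moments, and the estimation error can remove the whole gain from optimization (DeMiguel et al. (2009)). The static MV strategy and the multiperiod strategy of Li and Ng (2000) are both proportional to $\Sigma^{-1}\beta$, where $\beta$ and $\Sigma$ are the mean and covariance matrix of the excess returns. Building on Candès and Tao (2007) and Cai and Liu (2011), Pun and Wong (2019) estimate this vector by a linear program. They show that the resulting LPO portfolio approaches the oracle when $\Sigma^{-1}\beta$ is sparse enough for the estimation error to vanish.

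In applications the error does not vanish. Their main dataset has 486 stocks and an estimation window of 252 days, and stock returns share strong common factors. An investor in this situation wants to know what Sharpe ratio the program delivers and how many of its assets are selected by mistake. Pun and Wong (2019) name false selections, transaction costs and portfolio constraints as topics for further study. This calls for a distribution theory that is not tied to one penalty or one covariance structure.

Exact results are available for portfolio rules with closed forms. Kan and Zhou (2007) and El Karoui (2010) treat plug-in rules, and Deng et al. (2026) treat multiperiod rules with quadratic regularization. Among nonsmooth rules, the LASSO is well understood. Bayati and Montanari (2012) find its limiting risk, and Celentano et al. (2023) allow Gaussian designs whose covariance eigenvalues are bounded above and below. For programs of Dantzig type, Bickel et al. (2009) give error bounds, and Dicker and Lin (2013) study uniqueness and large-sample limits.

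The standard general tool in this area is the convex Gaussian min-max theorem (Gordon (1988); Thrampoulidis et al. (2015)). It requires the Gaussian matrix to enter through a single bilinear form. The Lagrangian of the LPO program contains $v'\hat\Sigma\eta$, in which the same data matrix acts on both the minimizing and the maximizing variable, so that theorem does not apply.

Our main result, Theorem 3.1, is a comparison theorem for this situation. It covers every convex program in which a Gaussian sample covariance matrix enters through a constraint $\hat\Sigma\eta\in\mathcal C$, on the event that the solution is unique and nondegenerate. It needs no smoothness, no strong convexity, no eigenvalue bound and no relation between $n$ and $p$. It is informative even when $\log p=o(n)$.

Our second result, Theorem 4.1, gives a deterministic description of the LPO portfolio when $p$ is proportional to $n$ and larger than it, under conditions (A1)–(A3) below. The largest eigenvalue of $\Sigma$ may be of order $p$.

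The proofs use several known ideas. We bound the density of the solution by a Kac–Rice argument (Azaïs and Wschebor (2009)), a method that Asgari et al. (2025) apply to smooth empirical risk minimization. Zhou (2014) computes the joint density of a LASSO estimator and its subgradient for a fixed design. Second moments of Wishart minors are due to Drton et al. (2008), and we rederive the form we need. Removing one coordinate at a time is the cavity method, used for example by El Karoui et al. (2013). The step specific to this paper is a rotation of the primal-dual plane, under which the second moment of a Wishart minor is dominated by the Jacobian of a strongly convex-concave game.

Section 2 describes the programs and their population counterparts. Section 3 states the comparison theorem, Section 4 treats the LPO portfolio, and Section 5 concludes. The proofs are in Appendices A and B.

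## 2. The sample program and the population game

We observe $n+1$ independent $N(\beta,\Sigma)$ vectors of excess returns on $p$ assets, where $n,p\ge3$ and $\Sigma$ is positive definite. Put $A=\Sigma^{1/2}$ and $\Omega=\Sigma^{-1}$. The sample mean $\hat\beta$ is independent of the unbiased sample covariance matrix, which we write as
$$W=\hat\Sigma=AX'XA .$$
Here $X$ is $n\times p$ with independent $N(0,1/n)$ entries.

We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. We set $|x|_\Sigma=|Ax|$ and $|y|_\Omega=|A^{-1}y|$, and $|x|_0$ is the number of nonzero entries. A $p\times2$ matrix $Y$ has columns $Y_1,Y_2$ and rows $Y_{j\cdot}$. Throughout, $G$ is a $p\times2$ matrix of independent standard normals.

The LPO estimator is
$$\tilde\eta\in\arg\min\{|\eta|_1:\ |W\eta-\hat\beta|_\infty\le\lambda_n\}.\tag{1}$$
It is a special case of
$$\min f(\eta)\quad\text{subject to}\quad W\eta\in\mathcal C,\tag{2}$$
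where $f$ is closed, proper and convex, and $\mathcal C$ is nonempty, closed and convex. We take $f$ and $\mathcal C$ to be nonrandom. By conditioning, they may depend on $\hat\beta$.

Short-sale constraints, position limits and the cost of trading from a given position can be included in $f$. Replacing $\hat\beta$ by a vector of ones gives the minimum-variance version of (1). We call (2) a linear program when $f$ and $\mathcal C$ are polyhedral.

For $p\times2$ matrices $M=(\eta,v)$ and $Y$, consider the conditions
$$Y_2\in\partial f(\eta),\qquad -v\in N_{\mathcal C}(Y_1),\tag{3}$$
where $N_{\mathcal C}$ is the normal cone. A *primal-dual solution* of (2) is a matrix $\hat M=(\hat\eta,\hat v)$ that satisfies (3) with $\hat Y=W\hat M$. The scaled out-of-sample and in-sample covariance matrices of its two columns are
$$Q=\hat M'\Sigma\hat M/n,\qquad S=\hat M'W\hat M/n .$$

The *population game* keeps (3) but replaces the equation $Y=WM$ by
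$$Y=\Sigma MK+Z,\qquad K=\begin{pmatrix}\kappa_1&-\alpha\\ \gamma&\kappa_2\end{pmatrix},\qquad Z=AG\Gamma^{1/2}.\tag{4}$$
Here $\Gamma$ is a positive definite $2\times2$ matrix and $\alpha,\gamma,\kappa_1,\kappa_2>0$. With $g(v)=\sup_{y\in\mathcal C}(-v'y)$, conditions (3) and (4) describe the unique saddle point of
$$\kappa_1\Big[f(\eta)+\frac\alpha2|\eta|_\Sigma^2-\eta'Z_2\Big]-\kappa_2\Big[g(v)+\frac\gamma2|v|_\Sigma^2+v'Z_1\Big]-\kappa_1\kappa_2\,v'\Sigma\eta .$$
This game contains no sample covariance matrix. Its solution is a Lipschitz function of $G$, even when (2) is a linear program.

## 3. A comparison theorem

For $L\ge1$, let $\mathcal R_L$ be the event that (2) has exactly one primal-dual solution and
$$L^{-1}I\preceq Q\preceq LI,\qquad L^{-1}I\preceq S\preceq LI,\qquad |S_{12}|\ge L^{-1},\qquad|\hat Y|_\Omega^2\le nL.\tag{5}$$

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $L\ge n+p$ there is a set $\mathcal T$ of at most $L^C$ pairs $(K,\Gamma)$ as in (4), depending only on $L$. For every $\Sigma$, $f$ and $\mathcal C$, one can define, on an enlarged probability space, a random pair $(\hat K,\hat\Gamma)\in\mathcal T$ and a random $p\times2$ matrix $\hat G$ such that the following hold.*

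1. *On $\mathcal R_L$, each of*
$$|\hat Y-\Sigma\hat M\hat K-A\hat G\hat\Gamma^{1/2}|_\Omega,\qquad\|\hat K'Q\hat K-S\|,\qquad\|\hat\Gamma-S\|$$
*is at most $L^{-2}$.*

2. *For every Borel set $B$,*
$$\mathbb P(\mathcal R_L,\ \hat G\in B)\le L^C\,\mathbb P(G\in B).$$

3. *Suppose that (2) is a linear program, and let $k=p-\dim\partial f(\hat\eta)$. On $\mathcal R_L$ we have $k\le n$ and $(n-k)\hat\alpha\hat\gamma\le k\hat\kappa_1\hat\kappa_2+1$. Moreover, for $i=1,2$ and $u>0$,*
$$\mathbb P\Big(\mathcal R_L,\ \big|\sqrt{\hat\kappa_i}-\sqrt{1-k/n}\,\big|\ge u\Big)\le L^Ce^{-nu^2}.$$

Part 1 says that the sample solution solves a population game with noise $\hat G$, up to a negligible perturbation. Part 2 says that $\hat G$ avoids every set that a Gaussian matrix avoids with sufficiently high probability. Since $\mathcal T$ is small, the set may depend on $(\hat K,\hat\Gamma)$. Thus exponential tail bounds for the population games carry over to (2) whenever $\log L=o(n)$. Because $L$ may be this large, (5) excludes only severe degeneracy.

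For the LPO portfolio, $k$ is the number of assets held. Part 3 gives a relation between in-sample and out-of-sample risk that does not involve $\Sigma$.

**Corollary 3.1.** *Consider linear programs (2) with $n\to\infty$. Suppose that $\mathbb P(\mathcal R_L)\to1$ for some $L\ge n+p$ with $\log L=o(n)$, and that $k/n\to\varrho<1$ in probability. Then*
$$(1-\varrho)^{-2}-o_P(1)\le\frac{\det Q}{\det S}\le(1-\varrho)^{-4}+o_P(1).$$

## 4. The LPO portfolio in factor markets

Rescale (1) by setting $\hat\eta=\sqrt{n+1}\,\tilde\eta$, $\lambda=\sqrt{n+1}\,\lambda_n$ and $b=\sqrt{n+1}\,\hat\beta$. Then $b=b_0+Az$, where $b_0=\sqrt{n+1}\,\beta$ and $z$ is standard normal and independent of $W$. In (2) we now have $f=|\cdot|_1$ and $\mathcal C=b+[-\lambda,\lambda]^p$. We impose three conditions as $n\to\infty$.

- (A1) $1<\liminf p/n\le\limsup p/n<\infty$.
- (A2) For a constant $C_0$, we have $\max_j\Sigma_{jj}\le C_0$, $\lambda_{\min}(\Sigma)\ge1/C_0$ and $\beta'\Omega\beta\le C_0$.
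- (A3) $\lambda$ is fixed, and for some $\lambda_0\in(0,\lambda)$ the program with $\lambda_0$ in place of $\lambda$ is feasible with probability tending to one.

Condition (A2) says that volatilities are bounded, that idiosyncratic risk cannot be hedged away, and that the maximal Sharpe ratio is bounded. Its covariance part holds for $\Sigma=\Psi+BB'$ with any number of factors, provided that the variances are bounded and $\Psi\succeq I/C_0$.

Condition (A3) keeps the tuning parameter away from the edge of the feasible range. Under (A1) and (A2), it holds for all sufficiently large constants $\lambda$ (Lemma B.1).

Let $\theta=(\alpha,\gamma,\kappa,\Gamma)$ with $\alpha,\gamma>0$, $\kappa\in\mathbb R$ and $\Gamma\succ0$. Define $K$ and $Z$ by (4) with $\kappa_1=\kappa_2=\kappa$ and $G$ independent of $z$. Let $M_\theta=(\eta_\theta,v_\theta)$ be the saddle point of
$$\min_\eta\max_v\ |\eta|_1-\lambda|v|_1+v'(b-Z_1)-\eta'Z_2-\kappa\,v'\Sigma\eta+\frac\alpha2|\eta|_\Sigma^2-\frac\gamma2|v|_\Sigma^2.\tag{6}$$
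Put $Y_\theta=\Sigma M_\theta K+Z$ and $Q_\theta=\mathbb E[M_\theta'\Sigma M_\theta]/n$. The six parameters are determined by
$$K'Q_\theta K=\Gamma,\qquad\mathbb E[M_\theta'Y_\theta]/n=\Gamma.\tag{7}$$
An *asymptotic solution* is a bounded deterministic sequence $\theta=\theta_n$ that satisfies (7) up to $o(1)$ and has $\alpha$, $\gamma$ and $\lambda_{\min}(\Gamma)$ bounded away from zero.

**Theorem 4.1.** *Assume (A1)–(A3). An asymptotic solution $\theta$ exists, and any two differ by $o(1)$. With probability tending to one, the LPO program has a unique primal-dual solution $\hat M$. Furthermore:*

1. *If the real functions $\psi_n(M,b)$ are uniformly Lipschitz for the norm $(|M|_\Sigma+|b|_\Omega)/\sqrt n$, then*
$$\psi_n(\hat M,b)-\mathbb E\psi_n(M_\theta,b)\xrightarrow{\mathbb P}0 .$$
2. *$Q=Q_\theta+o_P(1)$, $S=\Gamma+o_P(1)$ and $|\tilde\eta|_0/n=1-\kappa+o_P(1)$.*

Estimating $\Sigma$ therefore has three effects. It shrinks the covariance matrix by the factor $\kappa$, it adds noise to the constraints and the costs, and it creates two quadratic penalties. The penalties $\alpha$ and $\gamma$ stay positive although (1) has no quadratic term. For diagonal $\Sigma$, (6) splits into $p$ games in two scalar variables.

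### 4.1. Out-of-sample performance

Define the deterministic quantities
$$m=\mathbb E[b_0'\eta_\theta]/n,\qquad q=(Q_\theta)_{11},\qquad \bar m=m+\frac{\kappa}{\kappa^2+\alpha\gamma}-1 .$$
The LPO strategies substitute $\tilde\eta$ and $\hat\beta$ into the MV strategy with $N$ periods of length $d=T/N$; see equations (5) and (6) of Pun and Wong (2019). We take the future excess returns to be independent $N(d\beta,d\Sigma)$, with $T$ and $N$ fixed.

**Corollary 4.1.** *Assume (A1)–(A3).*

1. *$(\beta'\tilde\eta,\ \hat\beta'\tilde\eta,\ \tilde\eta'\Sigma\tilde\eta)=(m,\bar m,q)+o_P(1)$. The out-of-sample Sharpe ratio of $\tilde\eta$ is $m/\sqrt q+o_P(1)$.*

2. *Suppose that $\liminf\bar m>0$. Given the data, the static LPO strategy beats the bank deposit with probability $\Phi(m\sqrt{T/q})+o_P(1)$. With $a=1+d(\bar m-m)$, the terminal wealth of the $N$-period strategy has conditional Sharpe ratio*
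$$\frac{(1+d\bar m)^N-a^N}{\sqrt{(a^2+dq)^N-a^{2N}}}+o_P(1).$$

3. *For any deterministic set $\mathcal N$ of assets,*
$$\#\{j\in\mathcal N:\tilde\eta_j\ne0\}=\sum_{j\in\mathcal N}\mathbb P(\eta_{\theta,j}\neq0)+o_P(n).$$

Taking $\mathcal N=\{j:(\Omega\beta)_j=0\}$ in part 3 gives the number of false positives. The difference $\bar m-m$ is the amount by which the in-sample mean return overstates the true one.

## 5. Conclusions

For Gaussian returns, a nondegenerate convex program constrained by a sample covariance matrix can be replaced by a population game at a polynomial cost in probability. For the LPO portfolio under (A1)–(A3), this determines the out-of-sample performance without sparsity and in the presence of pervasive factors.

Both theorems require Gaussian returns. Theorem 3.1 covers short-sale constraints, transaction costs and the minimum-variance program, but we verify nondegeneracy and prove a deterministic limit only for (1). The limit depends on $\beta$ and $\Sigma$, so it describes performance and is not an estimator of it.

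## Appendix A. Proofs for Section 3

In this appendix $C$ denotes absolute constants. The density of $AG\Gamma^{1/2}$ is
$$\varphi_\Gamma(Z)=(2\pi)^{-p}(\det\Sigma)^{-1}(\det\Gamma)^{-p/2}\exp\{-\tfrac12\operatorname{tr}(\Gamma^{-1}Z'\Omega Z)\}.$$
For subspaces $E,H$ of $\mathbb R^p$, let $W_{HE}$ be the matrix of the form $(h,e)\mapsto h'We$ in orthonormal bases of $H$ and $E$, and likewise for $\Sigma$. The proof of Theorem 3.1 uses three lemmas.

**Lemma A.1.** *Let $\dim E=\dim H=k$ with $1\le k\le n$, and put $\kappa_0=1-k/n$. Let $\rho_1,\dots,\rho_k$ be the singular values of $\Sigma_{HH}^{-1/2}\Sigma_{HE}\Sigma_{EE}^{-1/2}$, and set*
$$P(t)=\det\Sigma_{EE}\,\det\Sigma_{HH}\prod_{i=1}^k\big(t+(1-t)\rho_i^2\big).$$
*There is $t\in[0,k/n]$ such that*
$$\mathbb E\det(W_{HE})^2\le n^Ce^{-2k}\Big(\frac{1-t}{\kappa_0^2}\Big)^{n-k}P(t),$$
*where the factor with exponent $n-k$ is $1$ if $k=n$.*

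*Proof.* Let $U,\Xi$ be independent $n\times k$ standard Gaussian matrices, let $\rho=\operatorname{diag}(\rho_i)$, and put $V=U\rho+\Xi(I-\rho^2)^{1/2}$. After a change of bases, $\det(W_{HE})^2$ has the law of $n^{-2k}\det\Sigma_{EE}\det\Sigma_{HH}\det(U'V)^2$. With $B=U'U$,
$$\det(U'V)=\det B\cdot\det\big(\rho+B^{-1}U'\Xi(I-\rho^2)^{1/2}\big).$$
Given $U$, the columns of $B^{-1}U'\Xi$ are independent $N(0,B^{-1})$. Expand the last determinant in the principal minors of $B^{-1}U'\Xi$, indexed by $D\subset\{1,\dots,k\}$. Distinct minors are orthogonal, because each column is symmetric under a change of sign.

The minor on $D$, with $|D|=l$, has conditional second moment
$$l!\det\big((B^{-1})_{DD}\big)=l!\det B_{D^cD^c}/\det B .$$
Bartlett's decomposition into independent $\chi^2$ variables gives
$$\mathbb E[\det B\det B_{D^cD^c}]=\frac{n!}{(n-k)!}\cdot\frac{(n+2)!}{(n+2-k+l)!}.$$
The squared coefficient of this minor is $\prod_{i\in D}(1-\rho_i^2)\prod_{i\notin D}\rho_i^2$. Also,
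$$\frac{l!\,(n+1-k)!}{(n+2-k+l)!}=\int_0^1t^l(1-t)^{n+1-k}\,dt .$$
Summing over $D$ yields
$$\mathbb E\det(W_{HE})^2=\frac{n!\,(n+2)!}{n^{2k}(n-k)!\,(n+1-k)!}\int_0^1(1-t)^{n+1-k}P(t)\,dt .$$
By Stirling's formula, the prefactor is at most $n^Ce^{-2k}\kappa_0^{-2(n-k)}$. Choose $t$ to maximize $(1-t)^{n-k}P(t)$ on $[0,1]$. The logarithmic derivative of this function is at most $k/t-(n-k)/(1-t)$, so $t\le k/n$. □

**Lemma A.2.** *Let $Q,S$ be positive definite $2\times2$ matrices and let $t\in[0,1]$. There is a matrix $K$ of the form in (4), with $\alpha,\gamma,\kappa_1,\kappa_2\ge0$, such that $K'QK=S$ and $\alpha\gamma=t\det K$.*

*Proof.* Place two vectors $a_1,a_2$ with Gram matrix $Q$ in the plane, at angles $0$ and $\phi\in(0,\pi)$. Place $d_1,d_2$ with Gram matrix $S$ at angles $\psi$ and $\psi+\phi'$, where $\phi'\in(0,\pi)$. Define $K$ by
$$d_1=\kappa_1a_1+\gamma a_2,\qquad d_2=-\alpha a_1+\kappa_2a_2 .$$
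For every $\psi$, we have $K'QK=S$ and $\det K=(\det S/\det Q)^{1/2}$. The numbers $\kappa_1,\gamma,\alpha,\kappa_2$ are positive multiples of
$$\sin(\phi-\psi),\qquad\sin\psi,\qquad\sin(\psi+\phi'-\phi),\qquad\sin(\psi+\phi').$$
They are nonnegative on the nonempty interval $\max(0,\phi-\phi')\le\psi\le\min(\phi,\pi-\phi')$. At its left end $\alpha\gamma=0$, and at its right end $\kappa_1\kappa_2=0$. Since $\det K=\kappa_1\kappa_2+\alpha\gamma$, the ratio $\alpha\gamma/\det K$ takes every value in $[0,1]$. □

Because $M'WM$ is symmetric, $WM$ has no density. We repair this by rescaling the dual variable at random. Let $\varepsilon\le1/L$, and let $\zeta$ be uniform on $(1,1+\varepsilon)$ and independent of $W$. For $M=(\eta,\nu)$ put $Y(M)=(W\eta,W\nu/\zeta)$.

A *state* is a pair $x=(M,Y)$. Where they are defined, set
$$\zeta(x)=\frac{\nu'Y_1}{\eta'Y_2},\qquad M^\circ=(\eta,\nu/\zeta(x)),\qquad Q=\frac{M^{\circ\prime}\Sigma M^\circ}{n},\qquad S=\frac{M^{\circ\prime}Y}{n}.$$
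Then $S$ is symmetric. Let $\mathcal U$ be the open set of states for which $\zeta(x)\in(1,1+\varepsilon)$ and the inequalities (5) hold strictly with $2L$ in place of $L$.

**Lemma A.3.** *Fix $M$. On $\{Y:(M,Y)\in\mathcal U\}$, the matrix $Y(M)$ has a density bounded by*
$$\varepsilon^{-1}L^Ce^n(\det S/\det Q)^{n/2}\varphi_S(Y).$$
*On the same set, for $E,H$ as in Lemma A.1,*
$$\mathbb E[\det(W_{HE})^2\mid Y(M)=Y]\le L^C\,\mathbb E\det(W_{HE})^2 .$$

*Proof.* Put $Y^0=WM$, $Q^0=M'\Sigma M/n$ and $S^0=M'Y^0/n$. The matrix $N=AM(nQ^0)^{-1/2}$ has orthonormal columns. Complete it to an orthogonal matrix $(N,N_\perp)$. The Wishart matrix
$$B=N'X'XN=(Q^0)^{-1/2}S^0(Q^0)^{-1/2}$$
has density
$$\frac{n^n}{4\pi(n-2)!}(\det B)^{(n-3)/2}e^{-n\operatorname{tr}B/2}.$$
Given $XN$, the matrix $Y_\perp=N_\perp'A^{-1}Y^0$ has independent $N(0,S^0)$ rows. Moreover,
$$n\operatorname{tr}B+\operatorname{tr}\big((S^0)^{-1}Y_\perp'Y_\perp\big)=\operatorname{tr}\big((S^0)^{-1}Y^{0\prime}\Omega Y^0\big)=\operatorname{tr}(S^{-1}Y'\Omega Y).\tag{A.1}$$
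In the region considered, the density of $(S^0,Y_\perp)$ is therefore at most
$$L^Ce^n(\det B)^{n/2}\det\Sigma\cdot\varphi_{S^0}(Y^0).$$
Here $\det B=\det S/\det Q$ and $\varphi_{S^0}(Y^0)=\zeta^{-p}\varphi_S(Y)$.

Three changes of variables now give the first claim:

- The map $(S^0,\zeta)\mapsto M'Y/n$ is injective for $S^0_{12}\ne0$, with Jacobian $|S^0_{12}|/\zeta^3$.
- Rescaling the second column of $Y_\perp$ contributes the factor $\zeta^{p-2}\le e$.
- The linear map $Y\mapsto(M'Y/n,\,N_\perp'A^{-1}Y)$ has Jacobian $\det(Q^0/n)/\det\Sigma$.

For the second claim, multiply $X(N,N_\perp)$ on the left by an orthogonal matrix depending on $XN$, so that it takes the form
$$\begin{pmatrix}B^{1/2}&V\\0&\tilde X\end{pmatrix}.$$
This does not change $W$. The matrix $Y(M)$ determines $(B,V)$, and the Gaussian block $\tilde X$ is independent of $Y(M)$. Conditioning thus amounts to fixing the first two rows and columns of a Gaussian matrix. After multiplication by $\sqrt n$, the fixed entries form a vector $u$ of dimension $d\le2L$. Its squared norm equals (A.1), which is at most $L^C$.

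For fixed $\tilde X$, $\det W_{HE}$ is a polynomial in the $d$ border entries. These entries form a perturbation of rank at most 4, so the Cauchy–Binet formula shows that the degree is at most 8. For any polynomial $F$ of this degree, the Hermite expansion and the Cauchy–Schwarz inequality give
$$F(u)^2\le C(d+1)^8(1+|u|)^{16}\,\mathbb EF(\xi)^2,\qquad\xi\sim N(0,I_d).$$
Averaging over $\tilde X$ proves the claim. □

**Proof of Theorem 3.1.** Steps 1–4 treat linear programs.

*Step 1: cells.* The domain of $f$ splits into finitely many relatively open polyhedra $F$ on which $\partial f$ is constant. If $E$ is the direction space of $F$, then $\partial f(F)$ has direction space $E^\perp$. Similarly, let $F'$ be the relative interior of a face of $\mathcal C$. If $H$ is the span of $N_{\mathcal C}(F')$, then $F'$ has direction space $H^\perp$.

A *cell* is the set of states with
$$\eta\in F,\qquad Y_2\in\operatorname{ri}\partial f(F),\qquad Y_1\in F',\qquad-\nu\in\operatorname{ri}N_{\mathcal C}(F').$$
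The cells are disjoint, relatively open and of dimension $2p$.

A solvable linear program has an optimal pair in which every active inequality has a positive multiplier (Goldman and Tucker (1956)). Hence, on $\mathcal R_L$, the unique pair $(\hat M,\hat Y)$ lies in a cell. A null vector of $W_{HE}$ or $W_{EH}$ would produce a second solution in that cell. Therefore $\dim E=\dim H=k\le n$ and $W_{HE}$ is invertible. Also $k\ge1$, because $\hat v\ne0$.

Normal cones are invariant under positive scaling, so the state $\hat x=((\hat\eta,\zeta\hat v),\hat Y)$ lies in the same cell. It also lies in $\mathcal U$.

*Step 2: the density of $\hat x$.* Fix such a cell. Let $\Pi$ be the orthogonal projection of $Y$ onto $\operatorname{aff}F'\times\operatorname{aff}\partial f(F)$. The map
$$D(M)=Y(M)-\Pi Y(M)$$
from $\operatorname{aff}F\times H$ to $H\times E$ is affine, with Jacobian $\zeta^{-k}\det(W_{HE})^2$.

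Let $\psi\ge0$ be continuous with compact support in the intersection of the cell and $\mathcal U$, and extend it by zero. Let $\delta_r$ be the uniform density on the ball of radius $r$ in $H\times E$. A linear change of variables gives
$$\mathbf 1_{\mathcal R_L}\psi(\hat x)\le\liminf_{r\to0}\ \det(W_{HE})^2\int\psi(M,\Pi Y(M))\,\delta_r(D(M))\,dM .$$
Take expectations and apply Fatou's lemma, Fubini's theorem and Lemma A.3. The bounds in that lemma are continuous on $\mathcal U$, so we may let $r\to0$. It follows that, on $\mathcal R_L$, the state $\hat x$ has a density on the cell bounded by
$$\varepsilon^{-1}L^Ce^n(\det S/\det Q)^{n/2}\varphi_S(Y)\,\mathbb E\det(W_{HE})^2.\tag{A.2}$$

*Step 3: the choice of $K$.* For $K$ as in (4) with nonnegative parameters, the map $x\mapsto Y-\Sigma MK$ is affine on the cell. Its Jacobian is
$$J_K=\left|\det\begin{pmatrix}\kappa_1\Sigma_{HE}&\gamma\Sigma_{HH}\\-\alpha\Sigma_{EE}&\kappa_2\Sigma_{EH}\end{pmatrix}\right|=\det\Sigma_{EE}\det\Sigma_{HH}\prod_{i=1}^k(\alpha\gamma+\kappa_1\kappa_2\rho_i^2).$$
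Take $t$ from Lemma A.1. Then take $K=K(x)$ from Lemma A.2, using the smallest admissible angle. With $\Delta=\det K$, we have
$$\Delta^2=\det S/\det Q,\qquad\Delta(1-t)=\kappa_1\kappa_2,\qquad J_K=\Delta^kP(t).$$
Since $M^{\circ\prime}Y=nS$ and $K'QK=S$, expanding the square gives
$$\varphi_S(Y)=e^{n(1-\kappa_1-\kappa_2)}\varphi_S(Y-\Sigma M^\circ K).$$
Substituting these identities and Lemma A.1 shows that (A.2) is at most
$$\varepsilon^{-1}L^C\prod_{i=1}^2\Big[e^{\kappa_0-\kappa_i}(\kappa_i/\kappa_0)^{\kappa_0}\Big]^n\,J_K\,\varphi_S(Y-\Sigma M^\circ K).\tag{A.3}$$
The inequality $\log y\le2(\sqrt y-1)$ shows that the $i$th bracket is at most $\exp\{-(\sqrt{\kappa_i}-\sqrt{\kappa_0})^2\}$. When $\kappa_0=0$ the bracket is $e^{-\kappa_i}$, and the same bound holds.

*Step 4: rounding and summation.* Let $\varepsilon=L^{-C_1}$. On $\mathcal U$ we have $\|K\|\le2L$. Round $\alpha,\gamma,\kappa_1,\kappa_2$ up to positive multiples of $\varepsilon$, and round the entries of $S$ to multiples of $\varepsilon$. This defines $(\hat K,\hat\Gamma)$, which ranges over a set $\mathcal T$ of size polynomial in $L$. Rounding up ensures that $J_{\hat K}\ge J_K$. Evaluated at $\hat x$, put
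$$\hat G=A^{-1}(Y-\Sigma M\hat K)\hat\Gamma^{-1/2}.$$
Off $\mathcal R_L$, put $\hat G=0$ and choose $(\hat K,\hat\Gamma)\in\mathcal T$ arbitrarily.

On $\mathcal U$, the quantities $p$, $|M|_\Sigma$, $|Y|_\Omega$, $\|K\|$ and $\|S^{\pm1}\|$ are bounded by a fixed power of $L$. So we can choose the absolute constant $C_1$ such that:

- part 1 holds;
- replacing $(M^\circ,K,S)$ by $(M,\hat K,\hat\Gamma)$ changes each of $\log\varphi_S(Y-\Sigma M^\circ K)$ and $n(\sqrt{\kappa_i}-\sqrt{\kappa_0})^2$ by at most one;
- $(n-k)\hat\alpha\hat\gamma\le k\hat\kappa_1\hat\kappa_2+1$, since $t\le k/n$ gives $(n-k)\alpha\gamma\le k\kappa_1\kappa_2$.

The density of $\hat x$ is then at most
$$L^C\exp\Big\{-n\sum_{i=1}^2(\sqrt{\hat\kappa_i}-\sqrt{\kappa_0})^2\Big\}\,J_{\hat K}\,\varphi_{\hat\Gamma}(Y-\Sigma M\hat K).\tag{A.4}$$

For fixed $(K,\Gamma)\in\mathcal T$, the map $x\mapsto Y-\Sigma MK$ is injective on the union of all cells. Indeed, suppose two states have the same image, and let $\delta$ denote their difference. Monotonicity of $\partial f$ and $N_{\mathcal C}$ gives
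$$0\le\kappa_1\,\delta\eta'\delta Y_2-\kappa_2\,\delta\nu'\delta Y_1=-\kappa_1\alpha|\delta\eta|_\Sigma^2-\kappa_2\gamma|\delta\nu|_\Sigma^2,$$
so the states coincide.

Now integrate (A.4) over the states with $(\hat K,\hat\Gamma)=(K,\Gamma)$, and change variables on each cell. The images of the cells are disjoint, so
$$\mathbb P\big(\mathcal R_L,\ (\hat K,\hat\Gamma)=(K,\Gamma),\ \hat G\in B\big)\le L^C\,\mathbb P(G\in B).$$
Summing over $\mathcal T$ proves part 2. Keeping the exponential factor in (A.4) proves part 3.

*Step 5: general convex programs.* Primal-dual solutions are the zeros of the maximal monotone map
$$T(\eta,v)=(\partial f(\eta)-Wv)\times(\partial g(v)+W\eta).$$
Choose polyhedral $f_l\uparrow f$ and $\mathcal C_l\downarrow\mathcal C$, with corresponding maps $T_l$. The inverse of a monotone map has at most one value at almost every point. By Fubini's theorem, there are deterministic $a_l\to0$ such that $T_l-a_l$ almost surely has at most one zero. Subtracting $a_l$ tilts $f_l$ and translates $\mathcal C_l$, so $T_l-a_l$ again belongs to a linear program.

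Epi-convergence of convex functions implies graphical convergence of their subdifferentials. For maximal monotone maps, graphical convergence is equivalent to locally uniform convergence of the resolvents (Rockafellar and Wets (1998), Theorems 12.35 and 12.32). Hence $(I+T_l-a_l)^{-1}\to(I+T)^{-1}$ locally uniformly.

On $\mathcal R_L$, the limit is firmly nonexpansive and has $\hat M$ as its only fixed point. It therefore maps each closed ball around $\hat M$ into the interior of that ball. By Brouwer's theorem, the $l$th program eventually has a solution, and these solutions tend to $\hat M$. They eventually satisfy (5) with $2L$.

Apply Steps 1–4 to the $l$th program with $2L$, and add the resulting grid to $\mathcal T$. The vectors $(W,\hat K_l,\hat\Gamma_l,\hat G_l)$ are tight. Take a weak limit jointly with $\hat M$ and $\mathbf 1_{\mathcal R_L}$, which are fixed functions of $W$. Part 1 consists of closed conditions and passes to the limit. Part 2 passes to the limit for open $B$, and then holds for Borel $B$ by outer regularity. □

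**Proof of Corollary 3.1.** Parts 1 and 3 of Theorem 3.1 give
$$\frac{\det S}{\det Q}=(\hat\kappa_1\hat\kappa_2+\hat\alpha\hat\gamma)^2(1+o_P(1)),\qquad\hat\kappa_i=1-\varrho+o_P(1),$$
and $0\le\hat\alpha\hat\gamma\le\varrho(1-\varrho)+o_P(1)$. The claim follows. □

## Appendix B. Proofs for Section 4

Here $c$ and $C$ are positive constants independent of $n$, and "w.h.p." means with probability tending to one. Let $w(T)=\mathbb E\sup_{u\in T}z'u$ be the Gaussian width of a set $T$. We use four standard facts (Gordon (1988); Vershynin (2018)).

- (F1) Under (A1), the $n$ singular values of $X$ lie in $[c,C]$ w.h.p.
- (F2) For a deterministic subset $T$ of the unit sphere, $\inf_{u\in T}|Xu|\ge1-w(T)/\sqrt n-o_P(1)$.
- (F3) A set $T$ has an $r$-net with at most $\exp(Cw(T)^2/r^2)$ points.
- (F4) A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.

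By polarization, (F4) has the following consequence. If $F_1,F_2$ are $C$-Lipschitz vector functions with $\mathbb E|F_i|^2\le Cn$, then $F_1'F_2/n$ is within $n^{-1/4}$ of its mean outside an event of probability $Ce^{-c\sqrt n}$.

For the LPO program, (3) reads $Y_2\in\partial|\eta|_1$ and $b-Y_1\in\lambda\,\partial|v|_1$. Let $\delta$ denote the difference between two solutions of (6) with the same $K$ and different inputs $(Z,b)$. Monotonicity gives
$$\alpha|\delta\eta|_\Sigma^2+\gamma|\delta v|_\Sigma^2\le\delta\eta'\delta Z_2-\delta v'(\delta Z_1-\delta b).\tag{B.1}$$
Since $Y-(b,0)$ has bounded entries and $\|\Omega\|\le C_0$, we also have
$$|Y|_\Omega\le C\sqrt n+|b|_\Omega,\qquad|M|_\Sigma\le\|K^{-1}\|\,(|Y|_\Omega+|Z|_\Omega).\tag{B.2}$$

**Lemma B.1.** *Under (A1) and (A2), condition (A3) holds for all sufficiently large $\lambda$. Under (A1)–(A3), $\mathbb P(\mathcal R_L)\to1$ for some constant $L$.*

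*Proof.* *Two estimates.* Let $s_a$ denote coordinatewise soft thresholding at level $a$, and put
$$T_\epsilon=\{Ax:\ |x|_\Sigma\le1,\ |x|_1\le\epsilon\sqrt n\}.$$
On this set, $z'Ax\le a\epsilon\sqrt n+C|s_a(Az)|$ for every $a$. The coordinates of $Az$ have bounded variances, so $w(T_\epsilon)/\sqrt n\to0$ as $\epsilon\to0$, uniformly in $n$. Applying (F2) to the unit vectors in $T_\epsilon$ shows that, w.h.p.,
$$|x|_\Sigma\le2|XAx|+C|x|_1/\sqrt n\quad\text{for all }x.\tag{B.3}$$

Let $d_a(y)$ be the $|\cdot|_\Omega$-distance from $y$ to $[-a,a]^p$. We claim that for each $a>0$ there is $c_a>0$ such that
$$\sup_{u\in\mathbb R^p}\mathbb P\big(d_a(u+Az)\le c_a\sqrt n\big)\le2e^{-c_a^2n/2}\tag{B.4}$$
for large $n$. In law, $Az$ is the sum of $y\sim N(0,I/C_0)$ and an independent vector. Since $d_a$ is convex and even, $\mathbb Ed_a(u+Az)\ge\mathbb Ed_a(y)$. Testing against $s_a(y)$ gives
$$d_a(y)\ge|s_a(y)|^2/|s_a(y)|_\Sigma .$$
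The coordinates of $s_a(y)$ are independent and centered. Thus $|s_a(y)|^2\ge cn$ w.h.p., while $\mathbb E|s_a(y)|_\Sigma^2\le C\operatorname{tr}\Sigma\le Cn$. Hence $\mathbb Ed_a(y)\ge2c_a\sqrt n$, and (F4) gives (B.4).

*Feasibility.* By (A2), $|b|_\Omega\le C\sqrt n$ w.h.p. If the program is infeasible, Farkas' lemma gives $v$ with $Wv=0$ and $b'v>\lambda|v|_1$. But (B.3) gives $b'v\le|b|_\Omega|v|_\Sigma\le C|v|_1$. This proves the first assertion.

*Uniqueness.* Take an optimal vertex $\eta$ of the program in the variables $\eta^+,\eta^-$, and let $J$ be its support. Some set $I$ of tight constraints makes $W_{IJ}$ square and invertible. Since $b$ has a density and is independent of $W$, almost surely no other constraint is tight. Every dual solution is then supported on $I$ and equals $W_{JI}^{-1}\operatorname{sign}\eta_J$ there.

For fixed $I$, $J$ and signs, the entries $v_i$ with $i\in I$ and $(Wv)_j$ with $j\notin J$ are rational functions of $XA$. The former are not identically zero, as one sees by making $W_{JI}$ a permutation matrix. The latter are homogeneous of degree one in the $j$th column of $XA$, so they are not identically $\pm1$.

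Almost surely, then, $v_i\ne0$ on $I$ and $|(Wv)_j|<1$ off $J$. Complementary slackness now determines $\eta$.

*Upper bounds.* The remaining statements hold w.h.p. We have $|X'XA\hat M|=|\hat Y|_\Omega\le C\sqrt n$, so $|XA\hat M|\le C\sqrt n$ by (F1).

By (A3), the range of $W$ contains some $y$ with $|y-b|_\infty\le\lambda_0$. Define $\eta_0$ by $A\eta_0=(X'X)^+A^{-1}y$. Then $W\eta_0=y$ and $|\eta_0|_1\le Cn$. Hence $|\hat\eta|_1\le Cn$.

Duality gives
$$b'\hat v-\lambda|\hat v|_1=|\hat\eta|_1\ge0,\qquad b'\hat v-\lambda_0|\hat v|_1\le\hat v'W\eta_0\le|\eta_0|_1 .$$
So $|\hat v|_1\le Cn$. By (B.3), $Q\preceq CI$, and therefore $S\preceq CI$.

*Lower bounds.* If $|\hat\eta|_1\le\epsilon n$, then $A\hat\eta\in C\sqrt n\,T_\epsilon$ and $d_\lambda(b-W\hat\eta)=0$. Take an $r$-net of $T_\epsilon$ with $r$ a small constant. By (F1), some point $A\eta$ of the rescaled net satisfies $d_\lambda(b-W\eta)\le c_\lambda\sqrt n$. Since $W$ is independent of $z$, (F3) and (B.4) exclude this for small $\epsilon$. Thus
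$$S_{12}=|\hat\eta|_1/n\ge c,\qquad|\hat Y_2|_\Omega\ge\hat\eta'\hat Y_2/|\hat\eta|_\Sigma\ge c\sqrt n .$$

Let $u\in\mathbb R^2$ be a unit vector and let $\epsilon$ be a small constant. If $|u_1|\le\epsilon$, the bounds above give $|\hat Yu|_\Omega\ge c\sqrt n$. Otherwise,
$$|\hat Yu|_\Omega\ge\epsilon\,d_{\lambda+1/\epsilon}(b)\ge c\sqrt n .$$
Finally, $\hat Y'\Omega\hat Y/n\preceq\|X\|^2S\preceq\|X\|^4Q$, so $S\succeq cI$ and $Q\succeq cI$. □

For the game (6), put $\chi=\mathbb E[M'Z]\,\Gamma^{-1}/n$ and $R_{ab}=\partial M_a/\partial Z_b$. Gaussian integration by parts gives $\chi_{ab}=\mathbb E\operatorname{tr}(\Sigma R_{ab})/n$. For an asymptotic solution, (7) implies
$$\chi=I-(K')^{-1}+o(1),\qquad I-(K')^{-1}=\begin{pmatrix}1-\kappa/\Delta&\gamma/\Delta\\-\alpha/\Delta&1-\kappa/\Delta\end{pmatrix},\tag{B.5}$$
where $\Delta=\kappa^2+\alpha\gamma$.

**Lemma B.2.** *Assume (A1) and (A2). Let $\alpha,\gamma>0$, and let $\|K\|$ and $\|\Gamma^{\pm1}\|$ be bounded. Then*
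$$\alpha\chi_{12}-\kappa\chi_{11}=\mathbb E|\eta|_0/n,\qquad-\gamma\chi_{21}-\kappa\chi_{22}=\mathbb E|v|_0/n,$$
$$\chi_{12}\ge c\,(1-\mathbb E|\eta|_0/p)^2,\qquad-\chi_{21}\ge c\,(1-\mathbb E|v|_0/p)^2 .$$
*The constant $c$ does not depend on lower bounds for $\alpha$ and $\gamma$.*

*Proof.* Condition on $b$. A cell is specified by the supports $J$ of $\eta$ and $I$ of $v$, together with the signs. The map $(M,Y)\mapsto Z$ is a piecewise affine bijection from the states satisfying (3) onto $\mathbb R^{p\times2}$. Hence the solution lies in a cell almost surely. Its density there is $D(I,J)\,\varphi_\Gamma(Y-\Sigma MK)$, where
$$D(I,J)=\det\begin{pmatrix}\alpha\Sigma_{JJ}&-\kappa\Sigma_{JI}\\\kappa\Sigma_{IJ}&\gamma\Sigma_{II}\end{pmatrix}>0.\tag{B.6}$$
Within the cell, this matrix maps $(\delta\eta_J,\delta v_I)$ to $(\delta Z_{2,J},-\delta Z_{1,I})$.

For small $x$ supported on $J$, adding $(-\kappa\Sigma x,\alpha\Sigma x)$ to $Z$ adds $x$ to $\eta$. Thus $(\alpha R_{12}-\kappa R_{11})\Sigma$ is a projection onto $\mathbb R^J$, and its trace is $|J|$. This gives the first identity.

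By (B.1), the symmetric part of $R_{12}$ is positive semidefinite, so $\operatorname{tr}(\Sigma R_{12})\ge\operatorname{tr}(R_{12})/C_0$. For $j\in J$, Cramer's rule gives $(R_{12})_{jj}=D(I,J\setminus j)/D(I,J)$. Therefore
$$\mathbb E(R_{12})_{jj}=\sum_{\text{cells with }j\in J}D(I,J\setminus j)\int_{\text{cell}}\varphi_\Gamma(Y-\Sigma MK).$$

Map a state with $\eta_j=0$ and $Y_{j2}=y\in(-1,1)$ to the state with $\eta_j=1+y$ and $Y_{j2}=1$, keeping all other entries. This map is injective and preserves volume. It changes $Z$ by bounded multiples of $e_j$ and $\Sigma e_j$. Since $\Omega_{jj},\Sigma_{jj}\le C_0$, it lowers $\log\varphi_\Gamma$ by at most
$$\ell_j=C\big(1+|Z_{j\cdot}|+|(\Omega Z)_{j\cdot}|\big),$$
and $\mathbb Ee^{\ell_j}\le C$. By the Cauchy–Schwarz inequality,
$$\mathbb E(R_{12})_{jj}\ge\mathbb E\big[\mathbf 1\{\eta_j=0\}e^{-\ell_j}\big]\ge c\,\mathbb P(\eta_j=0)^2 .$$
Summing over $j$, averaging over $b$ and using Jensen's inequality proves the bound on $\chi_{12}$.

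The statements for $v$ follow in the same way. For the identity, add $(-\gamma\Sigma x,-\kappa\Sigma x)$ to $Z$ with $x$ supported on $I$. For the bound, map $v_j=0$, $Y_{j1}-b_j=y$ to $v_j=\lambda+y$, $Y_{j1}-b_j=-\lambda$. □

**Lemma B.3.** *Under (A1) and (A2), any two asymptotic solutions $\theta,\theta^\sharp$ differ by $o(1)$.*

*Proof.* It suffices to consider a subsequence along which both converge.

*A coupling.* Use the same $b$ in both games. Take $Z,Z^\sharp$ jointly Gaussian with $\operatorname{Cov}(Z_a,Z^\sharp_{a'})=\Lambda_{aa'}\Sigma$, where
$$\Lambda=\Gamma^{1/2}O(\Gamma^\sharp)^{1/2},\qquad\|O\|\le1 .$$
Put $V=\mathbb E[M'\Sigma M^\sharp]/n$. By the Cauchy–Schwarz inequality, the continuous map
$$O\mapsto(K'Q_\theta K)^{-1/2}\,K'VK^\sharp\,(K^{\sharp\prime}Q_{\theta^\sharp}K^\sharp)^{-1/2}$$
preserves $\{\|O\|\le1\}$. Choose a fixed point by Brouwer's theorem. Then $\Lambda=K'VK^\sharp+o(1)$.

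Since $\mathbb E[Z^\sharp\mid Z,b]=Z\Gamma^{-1}\Lambda$, (B.5) gives
$$\mathbb E[M'Y^\sharp]/n=VK^\sharp+\chi\Lambda=\Lambda+o(1).$$
Likewise $\mathbb E[M^{\sharp\prime}Y]/n=\Lambda'+o(1)$. Hence
$$\mathbb E[(M-M^\sharp)'(Y-Y^\sharp)]/n=\Gamma+\Gamma^\sharp-\Lambda-\Lambda'+o(1),$$
which is asymptotically symmetric. Subtracting its off-diagonal entries gives $\sum_j\mathbb ED_j=o(n)$, where, by (3),
$$D_j=(|\eta_j|+|\eta_j^\sharp|)\,|Y_{j2}-Y^\sharp_{j2}|+(|v_j|+|v_j^\sharp|)\,|Y_{j1}-Y^\sharp_{j1}| .$$
Choose $j=j_n$ with $\mathbb ED_j\to0$ and $\mathbb E(|M_{j\cdot}|^2+|M^\sharp_{j\cdot}|^2)\le C$.

*Removing asset $j$.* Let $M^{(j)}$ solve (6) with row $j$ restricted to zero. It does not depend on $Z_{j\cdot}$. Put $\mathsf R=[-\lambda,\lambda]\times[-1,1]$ and
$$h=(\Sigma M^{(j)}K+Z)_{j\cdot}-(b_j,0),\qquad s=Y_{j\cdot}-(b_j,0)\in\mathsf R .$$
We claim that
$$|s-h|\le C|M_{j\cdot}|,\qquad|M_{j\cdot}|\le C\operatorname{dist}(h,\mathsf R).\tag{B.7}$$
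For the first bound, $M-e_jM_{j\cdot}$ solves the restricted game with input $Z+\Sigma e_jM_{j\cdot}K$. Inequality (B.1) holds for that game too. Together with $\Sigma_{jj}\le C_0$, it gives $|M-M^{(j)}|_\Sigma\le C|M_{j\cdot}|$, and hence the bound.

For the second, $M^{(j)}$ solves the full game once $Z_{j\cdot}$ is moved by $\operatorname{dist}(h,\mathsf R)$. Now apply (B.1) and $\|\Omega\|\le C_0$.

Define $h^\sharp,s^\sharp$ in the same way. Given $b$ and all other rows of $Z$ and $Z^\sharp$, the pair $(h,h^\sharp)$ is Gaussian with covariance
$$\frac1{\Omega_{jj}}\begin{pmatrix}\Gamma&\Lambda\\\Lambda'&\Gamma^\sharp\end{pmatrix},\qquad C_0^{-1}\le\Omega_{jj}\le C_0 .$$
By (B.7), $\mathbb E(|h|^2+|h^\sharp|^2)\le C$. We can therefore fix values of the conditioning variables for which the conditional means are bounded and the conditional expectation of $D_j$ tends to zero.

Pass to a weak limit of $(h,s,M_{j\cdot},h^\sharp,s^\sharp,M^\sharp_{j\cdot})$. In the limit, $(h,h^\sharp)$ is Gaussian with nondegenerate marginals and $D_j=0$. The inequalities (B.7) and the sign conditions from (3) still hold.

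*Identifying the limit.* If $h\notin\mathsf R$, then $M_{j\cdot}\ne0$, and $D_j=0$ forces $s^\sharp\in\partial\mathsf R$. If $h^\sharp$ is interior to $\mathsf R$, then $s^\sharp=h^\sharp$. By symmetry, the events $\{h\in\mathsf R\}$ and $\{h^\sharp\in\mathsf R\}$ agree almost surely.

Since $\mathsf R$ is bounded, $h^\sharp$ has zero conditional variance given $h$. So $h^\sharp=\mathsf T(h)$ for an invertible affine map with $\mathsf T(\mathsf R)=\mathsf R$.

Let $h$ approach a relative interior point $x$ of a side of $\mathsf R$ from outside. By (B.7), $s\to x$ and $s^\sharp\to\mathsf T(x)$. Eventually, the nonzero entry of $M_{j\cdot}$ must be the one belonging to that side. Then $D_j=0$ puts $s^\sharp$ on the same side. Thus $\mathsf T$ preserves each side and is the identity. It follows that $\Gamma$, $\Gamma^\sharp$ and $\Lambda$ have the same limit.

Consequently,
$$\mathbb E|Z-Z^\sharp|_\Omega^2=o(n),\qquad\mathbb E|MK-M^\sharp K^\sharp|_\Sigma^2=o(n),$$
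and so $\mathbb E|Y-Y^\sharp|_\Omega^2=o(n)$. Finally,
$$K'\Gamma=\mathbb E[(MK)'Y]/n+o(1)=K^{\sharp\prime}\Gamma^\sharp+o(1),$$
which gives $K-K^\sharp\to0$. □

**Proof of Theorem 4.1.**

*Step 1: comparison.* Apply Theorem 3.1 conditionally on $b$, with $L=n+p$. The construction for linear programs is measurable in $b$, so
$$\mathbb P(\mathcal R_L,\ (z,\hat G)\in B)\le n^C\,\mathbb P((z,G)\in B).$$
Suppose that each element of $\mathcal T$ is assigned an exceptional set of Gaussian probability at most $Ce^{-c\sqrt n}$. Then $(z,\hat G)$ avoids all these sets w.h.p. We call this the *transfer principle*.

Let $\hat\theta=(\hat\alpha,\hat\gamma,\hat\kappa,\hat\Gamma)$ with $\hat\kappa=(\hat\kappa_1+\hat\kappa_2)/2$. From now on, $\hat K$ has both diagonal entries equal to $\hat\kappa$, and $\hat\Delta=\det\hat K$. Put $\hat Z=A\hat G\hat\Gamma^{1/2}$. By Lemma B.1 and Theorem 3.1, $\|\hat K^{\pm1}\|$ and $\|\hat\Gamma^{\pm1}\|$ are bounded w.h.p., and
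$$|\hat Y-\Sigma\hat M\hat K-\hat Z|_\Omega=o_P(\sqrt n),\qquad\hat\kappa=1-|\hat\eta|_0/n+o_P(1),$$
$$\hat K'Q\hat K=S+o_P(1)=\hat\Gamma+o_P(1).\tag{B.8}$$
Since $\hat M'\hat Y=nS$, it follows that
$$\hat M'\hat Z\hat\Gamma^{-1}/n=I-(\hat K')^{-1}+o_P(1).\tag{B.9}$$

*Step 2: $\hat\alpha$ and $\hat\gamma$ are bounded away from zero.* Choose $\delta_0>0$ with $p/n\ge1+3\delta_0$ for large $n$. By Lemma B.2, there is a constant $\omega$ such that
$$(\omega+\alpha)\chi_{12}-\kappa\chi_{11}\ge\min_{x\ge0}\{x+c\,\omega(1-xn/p)^2\}\ge1+2\delta_0.\tag{B.10}$$
We choose $\omega$ so that this holds whenever $\|K\|$ and $\|\Gamma^{\pm1}\|$ are at most twice the bounds in Step 1.

Fix a small $\tau>0$, and put $u=(-\hat\kappa,\ \omega+\hat\alpha)'$ and $\xi=\hat Z\hat\Gamma^{-1}u$. Let $M^\sharp$ solve (6) with parameters $(\hat\alpha+\tau^2,\hat\gamma+\tau^2,\hat\kappa)$ and input $Z^\sharp=(\hat Z_1,\hat Z_2-\tau\xi)$.

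By Step 1, $\hat M$ solves the same game with an input within $C\tau^2\sqrt n$ of $\hat Z$ in $|\cdot|_\Omega$, w.h.p. By (B.2), both solutions have $|\cdot|_\Sigma$-norm at most $C\sqrt n$, with $C$ independent of $\tau$. The right side of (B.1) is nonnegative, so
$$\hat\eta'\xi/n\ge\eta^{\sharp\prime}\xi/n-C\tau .$$
By (B.9), the left side equals $1-\hat\kappa+\omega\hat\gamma/\hat\Delta+o_P(1)$.

For fixed $\tau$ and each fixed value of $\hat\theta$, the matrix $AM^\sharp$ is a Lipschitz function of $(z,\hat G)$. By (F4) and the transfer principle, $\eta^{\sharp\prime}\xi/n$ is within $o_P(1)$ of its mean under Gaussian noise.

Under Gaussian noise, $Z^\sharp$ has covariance parameter $\Gamma^\sharp=\hat\Gamma+O(\tau)$, and $\xi=Z^\sharp(\Gamma^\sharp)^{-1}(u+O(\tau))$. The corresponding matrix $\chi$ is bounded, by (B.2). So (B.10) shows that the mean is at least $1+2\delta_0-C\tau$.

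Since $\hat\kappa\ge0$, a small fixed $\tau$ gives $\hat\gamma\ge\delta_0\hat\Delta/\omega\ge c$ w.h.p.

For $\hat\alpha$, repeat the argument with $u=(-\omega-\hat\gamma,\ -\hat\kappa)'$ and $Z^\sharp=(\hat Z_1+\tau\xi,\hat Z_2)$, using the statements about $v$ in Lemma B.2. Now
$$1-\hat\kappa+\omega\hat\alpha/\hat\Delta+o_P(1)=\hat v'\xi/n\ge v^{\sharp\prime}\xi/n-C\tau,$$
which gives $\hat\alpha\ge c$ w.h.p.

*Step 3: the limit.* By Step 2 and (B.1),
$$|\hat M-M_{\hat\theta}(z,\hat G)|_\Sigma=o_P(\sqrt n).$$
By (F4) and the transfer principle, $Q$ and $S$ are within $o_P(1)$ of the values of $Q_\theta$ and $\mathbb E[M_\theta'Y_\theta]/n$ at $\theta=\hat\theta$. With (B.8), this shows that $\hat\theta$ satisfies (7) up to $o_P(1)$.

Hence there are $\epsilon_n\to0$ and a fixed compact set of parameters such that, w.h.p., $\hat\theta$ lies in that set and solves (7) within $\epsilon_n$. In particular, an asymptotic solution $\theta$ exists. By Lemma B.3, it is unique up to $o(1)$, and the diameter of the set of such $\epsilon_n$-solutions tends to zero. Thus $\hat\theta-\theta\to0$ in probability, which proves part 2.

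Another application of (B.1) gives $|\hat M-M_\theta(z,\hat G)|_\Sigma=o_P(\sqrt n)$. The function $(z,G)\mapsto\psi_n(M_\theta,b)$ has Lipschitz constant $O(n^{-1/2})$. Part 1 follows from (F4) and the transfer principle. □

**Proof of Corollary 4.1.** Apply Theorem 4.1 to $b_0'\eta/n$ and $|A\eta\pm A^{-1}b|/\sqrt n$. This gives
$$(\beta'\tilde\eta,\ \hat\beta'\tilde\eta,\ \tilde\eta'\Sigma\tilde\eta)=(m,\ \mathbb E[b'\eta_\theta]/n,\ q)+o_P(1).$$
The game (6) depends on $b$ and $Z_1$ only through $b-Z_1$. Integration by parts and (B.5) therefore give
$$\mathbb E[(Az)'\eta_\theta]/n=-\chi_{11}=\kappa/\Delta-1+o(1).$$
Since $q\ge c$, part 1 follows.

For part 2, Proposition Appendix B.1 of Pun and Wong (2019) expresses the gain over the deposit, when $\hat\beta'\tilde\eta>0$, as a positive multiple of
$$(1+d\hat\beta'\tilde\eta)^N-\prod_{l=1}^N(1+d\hat\beta'\tilde\eta-\tilde\eta'P_l),$$
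where the $P_l$ are the future excess returns. For $N=1$ this is $\tilde\eta'P_1$, which is conditionally normal. For general $N$, the factors of the product are conditionally independent, with mean $a+o_P(1)$ and variance $dq+o_P(1)$. Both claims follow.

For part 3, invert the matrix in (B.6). On a cell,
$$(R_{12})_{JJ}=\big(\alpha\Sigma_{JJ}+\kappa^2\gamma^{-1}\Sigma_{JI}\Sigma_{II}^{-1}\Sigma_{IJ}\big)^{-1}\succeq c\,\Sigma_{JJ}^{-1}.$$
Thus $\eta_{\theta,j}$ is nondecreasing in $Z_{j2}$, with slope at least $c$ wherever it is nonzero. The conditional density of $Z_{j2}$ given the other inputs is bounded. Hence
$$\mathbb P(0<|\eta_{\theta,j}|\le\epsilon)\le C\epsilon .$$
Apply Theorem 4.1 to $n^{-1}\sum_{j\in\mathcal N}\min(1,|\eta_j|/\epsilon)$ and let $\epsilon\to0$. This proves part 3 with "$\ge$" in place of equality, both for $\mathcal N$ and for its complement.

The totals agree. Indeed, $|\tilde\eta|_0/n=1-\kappa+o_P(1)$, while Lemma B.2 and (B.5) give $\mathbb E|\eta_\theta|_0/n=1-\kappa+o(1)$. Both inequalities are therefore equalities up to $o_P(n)$. □
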